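# Optimal Regret in Double Auctions with Two-sided Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated double auction, $N$ buyers and $M$ sellers learn their own valuations only by trading. For the average price mechanism, Basu and Sankararaman bounded the social regret over $T$ rounds by $O(MN\log T/\Delta)$, where $\Delta$ is a price gap, and the regret of each participant by $O(\sqrt{T\log T})$. They asked whether a minimax rate of $O(\sqrt T)$ is attainable.

We show that their bidding rule has social regret of the optimal order on every instance, which replaces $MN$ by $M+N$. With a common confidence width and no ties at the margin, it gives **every** agent $O(\log T)$ regret. We then determine the optimal constant $c^*$ for Gaussian noise. A decentralized protocol attains social regret $(c^*+o(1))\log T$ and individual regret $(c^*+o(1))\log T/(M+N)$, and no centralized learner does better. Finally, the minimax individual regret is $\Theta(\sqrt T+\eta T)$ for fixed $M,N\ge2$, where $\eta$ bounds the distance from the benchmark price to the market-clearing prices.

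## 1 Introduction

Marketplaces for energy, bandwidth and computation match many buyers with many sellers through bids. An agent often discovers what a good is worth to her only after she has traded it. Her bid therefore determines what she learns, and it also moves the price that everyone else faces.

Basu and Sankararaman [1] modeled this as a repeated double auction with bandit feedback on both sides. In their protocol, buyers bid upper confidence bounds (UCB) and sellers bid lower confidence bounds (LCB). To our knowledge, their guarantees remain the best available for this model.

They leave three questions. The upper and lower bounds on social regret scale as $MN$ and $M+N$ respectively. The bound for participants is polynomial in $T$, although the individual regrets sum to a logarithmic quantity. The minimax rate of individual regret is posed as an open problem. We resolve these questions for the same mechanism and the same notions of regret.

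### 1.1 Main Contributions

1. We sharpen both main theorems of [1] for **the same bidding rule**.
   - The social regret is $O(H_1\log T)$, where $H_1$ has one inverse gap per non-participant. This is optimal up to a universal factor (Theorem 1).
   - The $\sqrt{T\log T}$ term for participants disappears when agents use a common confidence width. What remains is $O(\log T)$, or $O(\sqrt T)$ if valuations tie at the margin (Theorem 2).

2. We find the **exact asymptotic constants**, both for social regret and for the regret of the worst-off agent (Theorems 3 and 6). The individual constant is bounded independently of the market size.

3. We determine the **minimax rate in $T$** of individual regret (Theorems 4 and 5). It is $\sqrt T$ over markets whose benchmark price clears the market, and linear over all markets. The lower bound also shows that Theorem 2 of [1] needs a correction.

The protocols behind contributions 2 and 3 use the trading price to carry messages. Contribution 1 uses no signalling.

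## 2 System Model

There are $m=M+N$ agents. Agent $a$ has an unknown valuation $v_a$, normalized to lie in $(0,1)$. Her sign is $\sigma_a=+1$ if she is a buyer and $\sigma_a=-1$ if she is a seller. For the analysis, we order the buyers' valuations as $B_1\ge\dots\ge B_N$ and the sellers' as $S_1\le\dots\le S_M$, with $B_{N+1}=-\infty$ and $S_{M+1}=+\infty$. Throughout, $T\ge2$ and $C$ denotes a universal constant.

### 2.1 Interaction Protocol

In round $t$ each agent submits a bid $q_a(t)$. The mechanism selects a set $A_t$ of traders and a price $p_t$. A trader sees the price and a fresh sample of her valuation. The other agents learn only that they did not trade. Samples are independent, with mean $v_a$ and $1$-sub-Gaussian noise.

As in [1], agents follow an agreed protocol, each using only her own observations. We require payments to be integrable in every market, so that regret is defined.

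### 2.2 Average price mechanism

Given a bid vector $y$, let $K(y)$ be the largest $k$ for which the $k$-th highest buyer bid is at least the $k$-th lowest seller bid, or $0$ if there is none. The $K(y)$ highest buyers and $K(y)$ lowest sellers form the trading set $A^*(y)$, with ties broken by a fixed rule. The last buyer and the last seller admitted are called *marginal*. The price $p^*(y)$ is the average of their bids.

A set $A$ is *balanced* if it has equally many buyers and sellers. Its gain from trade is $G_y(A)=\sum_{a\in A}\sigma_ay_a$. Let $\mathrm{own}(A)$ consist of the buyers in $A$ and the sellers outside $A$, who are the agents holding a good after the trade.

The map $A\mapsto\mathrm{own}(A)$ is a bijection from balanced sets to sets of $M$ agents. Also, $G_y(A)$ equals $\sum_{a\in\mathrm{own}(A)}y_a$ minus a term independent of $A$. The set $\mathrm{own}(A^*(y))$ carries the $M$ largest entries of $y$, so $A^*(y)$ maximizes $G_y$.

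### 2.3 Regret definition

Write $K$, $A^*$ and $p^*$ for the outcome under the truthful bids $v$. The members of $A^*$ are the *participants*. The regret of agent $a$ in round $t$ is
$$\rho_a(t)=\mathbf 1\{a\in A^*\}\,\sigma_a(v_a-p^*)-\mathbf 1\{a\in A_t\}\,\sigma_a(v_a-p_t).$$
The individual and social regrets are
$$R_a(T)=\mathbb E\sum_{t\le T}\rho_a(t),\qquad R_{SW}(T)=\mathbb E\sum_{t\le T}\big(G_v(A^*)-G_v(A_t)\big)=\sum_aR_a(T).$$

### 2.4 Gaps

Assume $K\ge1$. The market-clearing prices form the interval $[\ell,u]$, where $\ell=\max(S_K,B_{K+1})$ and $u=\min(B_K,S_{K+1})$. Let $\bar p=(\ell+u)/2$, and define
$$d_a=|v_a-\bar p|,\qquad \gamma=\min_a d_a=\frac{u-\ell}2,\qquad \eta=\mathrm{dist}(p^*,[\ell,u]),$$
$$H_1=\sum_{a\notin A^*}\frac1{d_a},\qquad H_2=\sum_{a\notin A^*}\frac1{d_a^2}.$$
The optimal allocation is unique exactly when $\gamma>0$.

We call the market *competitive* if $\eta=0$. In that case $\gamma\ge\Delta$, where $\Delta=\min_a|v_a-p^*|$ is the gap of [1], and so $H_1\le(m-2K)/\Delta$. Statements about "every market" also cover $K=0$, where we set $\eta=0$.

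Subtracting a constant from all valuations leaves $G_v$ unchanged. Hence, for every balanced $A$ and every $p\in[S_K,B_K]$,
$$G_v(A^*)-G_v(A)=\sum_{a\in A^*\setminus A}\sigma_a(v_a-p)+\sum_{a\in A\setminus A^*}\sigma_a(p-v_a)\ \ge\sum_{a\in A\setminus A^*}\sigma_a(p-v_a).\tag{1}$$
At $p=\bar p$, the summand of agent $a$ equals $d_a$.

## 3 Decentralized Bidding for Unbiased Price Discovery

### 3.1 Confidence bids

This is the rule of [1]. After $t$ rounds, an agent who holds $n\ge1$ samples with mean $\hat v_a$ bids
$$q_a(t+1)=\hat v_a+\sigma_a\sqrt{\alpha_a\log t/n},\qquad \alpha_a\ge4.\tag{2}$$
Before her first sample, we let a buyer bid $1$ and a seller bid $0$. We write $\alpha_{\min}$ and $\alpha_{\max}$ for the smallest and largest $\alpha_a$.

**Key Insights.** The marginal buyer's bonus raises the price, and the marginal seller's bonus lowers it. Both agents trade in nearly every round, so equal widths nearly cancel. The remaining price error is an average of centered noise. Bounding the absolute price error, as in [1], discards both cancellations.

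### 3.2 Bids as messages

In the next two protocols, agents know $M$, $N$, $T$ and their own labels. A buyer *abstains* by bidding $-\infty$, and a seller by bidding $+\infty$. Fix a spanning tree of the complete bipartite graph between buyers and sellers. The mechanism supports three operations.

- **Execute** a balanced set $A$ at price $p$. The members of $A$ bid $p$ and the others abstain.
- **Broadcast** one real number per agent. While the others abstain, a buyer sends $z\in(0,1)$ to a seller by bidding $z$ against a bid of $0$. A seller sends $z$ by bidding it against a bid of $1$. The receiver reads $z$ from the price. A finite list of reals can be encoded in one $z$, so passing lists up and down the tree takes $2(m-1)$ rounds.
- **Transfer** commonly known amounts $\tau_a$ with $\sum_a\tau_a=0$. Each tree edge is executed once. The prices, solved for from the leaves inward, give agent $a$ the net receipt $\tau_a$.

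### 3.3 The screening protocol

Consider a market with $\gamma>0$. For a nonnegative vector $x$ indexed by the non-participants, let
$$\Phi_v(x)=\max_{p\in[S_K,B_K]}\sum_{a\notin A^*}x_a\sigma_a(p-v_a).$$
With the convention $1/x_a=0$ for $a\in A^*$, define
$$c^*=\min\Big\{\Phi_v(x):\ \frac1{x_a}+\frac1{x_{a'}}\le\frac{(v_a-v_{a'})^2}2\ \text{ for all }a\in\mathrm{own}(A^*),\ a'\notin\mathrm{own}(A^*)\Big\}.\tag{3}$$
This is a convex program. Its minimum is attained because $\Phi_v(x)\ge\sum_a x_ad_a\ge\gamma\|x\|_1$.

Let $\lambda=\log T$, $n_0=\lceil\lambda^{0.5}\rceil$, $n_1=\lceil\lambda^{1.1}\rceil$ and $\epsilon=\lambda^{-0.05}$. Each step below uses fresh samples.

1. **Pilot.** Each agent in turn collects $n_0$ samples through bilateral trades at price $1/2$. The means $\tilde v$ are broadcast. Go to Step 3 unless $\tilde v\in(0,1)^m$, $K(\tilde v)\ge1$ and $\gamma(\tilde v)>0$. Let $\tilde A=A^*(\tilde v)$, and let $\tilde x$ be the least-norm minimizer of (3) for $\tilde v$. If some $\tilde x_a>\lambda^{0.1}$, go to Step 3.

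2. **Test.** Set the quotas $k_a=\lceil(1+\epsilon)\tilde x_a\lambda\rceil$ for $a\notin\tilde A$, and $k_a=n_1$ for $a\in\tilde A$. Execute the following schedule at price $p^*(\tilde v)$.
   - While a buyer $i$ and a seller $j$ outside $\tilde A$ both have unmet quotas, execute $\tilde A\cup\{i,j\}$.
   - Fill each remaining quota outside $\tilde A$ by substituting that agent for the marginal member of $\tilde A$ on her side.
   - Execute $\tilde A$ for $n_1$ rounds.

   Let $\tilde\rho_a$ be the regret that this schedule would give agent $a$ if the valuations were $\tilde v$. Transfer $\tau_a=\tilde\rho_a-\frac1m\sum_{a'}\tilde\rho_{a'}$. Each agent then broadcasts the mean $\hat v_a$ of her first $k_a$ samples from this step. Go to Step 4 if
   $$\hat v_a-\hat v_{a'}>\sqrt{2\lambda(1/k_a+1/k_{a'})}\quad\text{for all }a\in\mathrm{own}(\tilde A),\ a'\notin\mathrm{own}(\tilde A).$$
   Otherwise go to Step 3.

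3. **Fallback.** Each agent collects $n_1$ samples as in Step 1. The means $\hat v$ are broadcast.

4. **Commit.** Agents outside $\hat A=A^*(\hat v)$ abstain from now on. Let $b$ and $s$ be the marginal buyer and seller under $\hat v$. Let $\mu_a$ be the running mean of agent $a$'s samples in this step, clipped to $[-\lambda,\lambda]$ and initially $0$. Buyer $b$ bids $\mu_b+\lambda$ and seller $s$ bids $\mu_s-\lambda$. Every other $a\in\hat A$ bids $2\sigma_a\lambda$.

In Step 4 the set $\hat A$ always trades, and the price is $(\mu_b+\mu_s)/2$.

### 3.4 The phased pricing protocol

Let $\mathcal W\subset\mathbb R^m$ be the set of vectors with $K\ge1$ and $\eta=0$. Define
$$\Pi(y)=\inf_{w\in\mathcal W}\big(p^*(w)+\|w-y\|_\infty\big),\qquad g_a(y)=\max_AG_y(A)-\max_{A\ni a}G_y(A),$$
where $A$ ranges over balanced sets.

The agents share a vector $y$, initially all $1/2$, and everyone starts *active*. For phase $r=1,2,\dots$ let $\epsilon_r=\sqrt{2^{1-r}\log(eT/2^r)}$. The phase proceeds as follows.

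1. Each agent is given a block of $2^r$ rounds. In the block of an active agent $a$, execute a maximizer of $G_y$ among the balanced sets containing $a$. In the other blocks, execute $A^*(y)$. The price is $\Pi(y)$.
2. Each active $a$ broadcasts her mean $\hat v_a$ over her own block, and $y_a$ is reset to $\hat v_a-\sigma_a\epsilon_r$.
3. Each $a$ with $g_a(y)>4\epsilon_r$ becomes permanently inactive.

## 4 Regret Upper Bound

Our first two results concern the confidence bids. Put
$$L=8\alpha_{\max}\log T,\qquad \Gamma_s=\sum_{j<K}\frac1{S_K-S_j},\qquad \Gamma_b=\sum_{i<K}\frac1{B_i-B_K},$$
with $1/0=\infty$.

**Theorem 1.** If $\gamma>0$, the bids (2) satisfy
$$R_{SW}(T)\le32\,\alpha_{\max}H_1\log T+Cm.$$

**Theorem 2.** If $\gamma>0$, the bids (2) satisfy the following.

- For a participating buyer $i$,
$$R_i(T)\le(\sqrt{\alpha_{\max}}-\sqrt{\alpha_{\min}})\sqrt{T\log T}+C\min\big\{\Gamma_s,\sqrt{T\log(2K)}\big\}+C(1+H_1+\eta H_2)L+Cm\sqrt{\alpha_{\max}}.$$
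- For a non-participating buyer $i$,
$$R_i(T)\le4\sqrt{M-K+1}\;L/d_i+Cm\sqrt{\alpha_{\max}}.$$
- For sellers, the same bounds hold with $\Gamma_b$ and $N$ in place of $\Gamma_s$ and $M$.

The other two protocols give the exact constant and the minimax rate.

**Theorem 3.** If $\gamma>0$, the screening protocol satisfies
$$\limsup_{T\to\infty}\frac{R_{SW}(T)}{\log T}\le c^*,\qquad \limsup_{T\to\infty}\frac{R_a(T)}{\log T}\le\frac{c^*}{m}\quad\text{for every agent }a,$$
and $H_1/2\le c^*\le4H_1$. On every fixed market, its social regret is $O(\log^{1.1}T)$.

**Theorem 4.** On every market, the phased pricing protocol satisfies, for every agent $a$,
$$R_a(T)\le C\sqrt{mT\log m}+2\eta T.$$

The table compares the instance-dependent bounds in competitive markets. The first two rows omit constant factors and additive terms that depend only on the market size. There $\Gamma$ stands for $\Gamma_s$ or $\Gamma_b$. The last two rows are exact up to $o(\log T)$.

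| Regret | Social | Participant | Non-participant buyer |
|---|---|---|---|
| Upper, [1] | $\frac{MN}\Delta\log T$ | $\sqrt{T\log T}+\frac{MN}\Delta\log T$ | $\frac{\sqrt M}\Delta\log T$ |
| Same bids, common $\alpha$ | $\frac{m}\Delta\log T$ | $\min\{\Gamma,\sqrt{T\log 2K}\}+\frac m\Delta\log T$ | $\frac{\sqrt M}\Delta\log T$ |
| Screening | $c^*\log T$ | $\frac{c^*}m\log T$ | $\frac{c^*}m\log T$ |
| Lower | $c^*\log T$ | $\frac{c^*}m\log T$ for the worst of all agents | |

We add four comments.

**Scaling with the market size.** Theorem 1 of [1] has a term for every pair of agents whose order can be confused. Up to a constant, Theorem 1 keeps only the largest such term for each non-participant. In Theorem 3, each agent's coefficient is at most $4/\gamma$, whatever $M$ and $N$ are. Ties among participants are allowed there.

**Common widths.** With a common $\alpha$, Theorem 2 gives every agent $O(\log T)$ regret once $B_{K-1}>B_K$ and $S_{K-1}<S_K$ (no condition is needed if $K=1$). Agents need not know $T$, $M$ or $N$. As in [1], the guarantee concerns expected regret.

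**The role of $\eta$.** The term $\eta H_2L$ has no counterpart in [1]. Section 5.1 shows that it cannot simply be dropped.

**Cost of exact optimality.** Theorems 3 and 4 rely on cooperative agents and exact prices. Theorem 3 is asymptotic, and its $m-1$ transfer rounds may have large or negative prices.

### 4.1 Proof Outline of Regret Upper Bounds

Complete proofs are in Appendix A.

**Social regret decomposition.** Identity (1) measures every agent against the single price $\bar p$. We can therefore charge a non-participant only for the amount by which twice her optimism exceeds her own gap. No sum over pairs arises.

**Bounding the price difference.** In all but $O(\log T)$ rounds, exactly $A^*$ trades. Over those rounds the bonuses telescope. The noise terms form a mean-zero sum from which $O(\log T)$ terms have been deleted adaptively, and such a deletion creates little bias (Lemma 9).

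**Paying for exploration.** A non-participating buyer and seller can explore in the same trade. The cheapest schedule that meets quotas $x$ costs exactly $\Phi_v(x)$, and the transfer divides this cost equally.

**Smoothing the benchmark.** The price $p^*$ is discontinuous in the valuations, but it is Lipschitz on competitive markets (Lemma 10). Phased pricing trades at a Lipschitz extension of it.

## 5 Lower Bounds

In this section the noise is standard Gaussian. Both bounds hold even for a centralized learner that sees all samples and chooses $A_t$ and $p_t$. The proofs are in Appendix B.

### 5.1 $\Omega(\sqrt T+\eta T)$ minimax lower bound on individual regret

**Theorem 5.** For every protocol and every $T$:

(a) Some competitive market has $\max_aR_a(T)\ge\sqrt T/(70m)$.

(b) If $M,N\ge2$ and $0<\eta_0\le1/4$, then $\sup_{v:\,\eta(v)\le\eta_0}\max_aR_a(T)\ge\eta_0T/m$.

Together with Theorem 4, this shows that the minimax individual regret over $\{\eta\le\eta_0\}$ is $\Theta(\sqrt T+\eta_0T)$ for fixed $M,N\ge2$. The open problem of [1] thus has a positive answer for competitive markets and a negative answer in general.

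**A correction to [1].** Take $M=N=2$ and $\eta_0=1/4$. The proof of (b) uses the markets $B=(0.9,\,0.25+\theta)$, $S=(0.1,\,0.25)$ with small $\theta\ne0$. For $\theta>0$, our Theorem 2 bounds all regrets of the bids (2) by $O(\sqrt{T\log T})$, uniformly in $\theta$. So for each large $T$, these bids incur regret $\Omega(T)$ at some $\theta<0$.

At such a market $\Delta=1/4$, and Theorem 2 of [1] asserts $O(\sqrt{T\log T})$ uniformly in $\theta$. That statement omits the dependence on the gap $S_{K+1}-B_{K+1}$. When this gap is small, the second pair keeps trading and holds the price far from $p^*$.

### 5.2 Exact instance dependent lower bound

Call a protocol *uniformly good* if $R_{SW}(T)=o(T^\beta)$ for every market and every $\beta>0$. The screening protocol is uniformly good by Theorem 3.

**Theorem 6.** If $\gamma>0$, every uniformly good protocol satisfies
$$\liminf_{T\to\infty}\frac{R_{SW}(T)}{\log T}\ge c^*,\qquad\liminf_{T\to\infty}\frac{\max_aR_a(T)}{\log T}\ge\frac{c^*}m.$$

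Appendix B of [1] states the constant $\sum_{i>K}2/(u-B_i)+\sum_{j>K}2/(S_j-\ell)$. It has the right order, but it can exceed $c^*$, because one trade explores two agents. For $B=(0.6,0.2)$ and $S=(0.4,0.8)$ it equals $10$, whereas $c^*=7.5$, attained at $x=(12.5,12.5)$.

## 6 Related Work

**Bandit learning in markets.** The model and the rule (2) come from [1]. So do the observation that optimistic bids produce at least $K$ trades and the counting argument for non-participants in Theorem 2. Jagadeesan et al. [2] learn stable matchings with transfers centrally, and use dual prices in a gap-dependent analysis. Kandasamy et al. [3] show that learning the VCG mechanism costs $T^{2/3}$ up to logarithmic factors, when welfare, agent and seller regrets must all be small.

**Combinatorial semi-bandits.** The allocation induced by (2) is a combinatorial UCB rule, whose general bound carries a factor of the action size [4]. This factor is absent for matroids [5], where exact constants are also known [6, 7]. Those results do not apply directly here, because sellers observe samples when they give up a good, and balanced sets are not the bases of a matroid. The charging step in Theorem 1 is the reverse amortization of Wang and Chen [8].

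**Asymptotic optimality.** Program (3) is an explicit form of the Graves–Lai bound [9]. That bound was specialized to semi-bandits in [10], and centralized algorithms attain it [11]. The pilot, test and fallback structure follows Lattimore and Szepesvári [12]. Our additions are the reduction to (3), the decentralized implementation and the optimal individual regret.

**Signalling and elimination.** Communicating through actions is an established device in multiplayer bandits [13]. Phased pricing uses elimination as in [14], with confidence widths in the style of [15]. The function $\Pi$ is McShane's extension [16]. Theorem 5(b) uses the fact that Gaussian expectations vary smoothly with the mean, an obstruction also exploited in [17].

**Learning in bilateral trade.** In [18] and subsequent work, a platform posts prices to agents who already know their valuations. Those rates concern a different feedback model.

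## 7 Conclusion and Future Work

Under the average price mechanism, learning need only cost each agent a logarithmic amount on any fixed market with a unique efficient allocation, and the optimal constant is the value of a small convex program. In the worst case, the rate is governed by the distance from the benchmark price to the market-clearing interval.

We have not determined the minimax dependence on $m$. We also do not know whether Theorems 3 and 4 can be achieved without signalling, or with strategic agents.

## References

[1] S. Basu and A. Sankararaman. Double auctions with two-sided bandit feedback. NeurIPS 2023. arXiv:2208.06536.

[2] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. NeurIPS 2021.

[3] K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. arXiv:2004.08924.

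[4] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS 2015.

[5] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. UAI 2014.

[6] M. S. Talebi and A. Proutière. An optimal algorithm for stochastic matroid bandit optimization. AAMAS 2016.

[7] N. Nguyen and T. Dam. Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328.

[8] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS 2017.

[9] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.

[10] R. Combes, M. S. Talebi, A. Proutière and M. Lelarge. Combinatorial bandits revisited. NeurIPS 2015.

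[11] T. Cuvelier, R. Combes and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254.

[12] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS 2017.

[13] E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS 2019.

[14] P. Auer and R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. Period. Math. Hungar., 2010.

[15] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[16] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.

[17] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. Econometrica, 2012.

[18] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. A regret analysis of bilateral trade. EC 2021.

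[19] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Proofs from Section 4

### A.1 Concentration

Draw all samples in advance. Let $X_{a,n}$ be $\sigma_a$ times the error in the mean of agent $a$'s first $n$ samples. For real $\theta$, the process $\exp(\theta nX_{a,n}-n\theta^2/2)$ is a nonnegative supermartingale started at $1$. By Ville's inequality, it ever reaches a level $z$ with probability at most $1/z$. Taking $\theta=\pm x/k$ and $\theta=\pm x$ respectively gives
$$\mathbb P\Big(\max_{n\le k}n|X_{a,n}|\ge x\Big)\le2e^{-x^2/(2k)},\qquad\mathbb P\Big(\sup_{n\ge k}|X_{a,n}|\ge x\Big)\le2e^{-kx^2/2}.\tag{4}$$

Let $n_a(t)$ be the number of trades of $a$ before round $t$, and let $e_a(t)=\sigma_a(q_a(t)-v_a)$ be her optimism. Put $\xi_a(1)=0$ and
$$\xi_a(t+1)=\Big(\max_{1\le n\le t}\sqrt n\,|X_{a,n}|-2\sqrt{\log t}\Big)_+.$$
Round $t$ is *good* if $\xi_a(t)=0$ for all $a$, and *bad* otherwise.

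**Lemma 7.** Under the bids (2), for all $t\le T$,
$$-\xi_a(t)\le e_a(t)\le\sqrt{L/(n_a(t)+1)}+\xi_a(t).\tag{5}$$
Moreover, $\sum_t\mathbb E\xi_a(t)\le C$. The expected number of bad rounds is at most $Cm$, and they contribute at most $Cm\sqrt{\alpha_{\max}}$ to any $R_a(T)$.

*Proof.* If $n=n_a(t)\ge1$, then $e_a(t)=X_{a,n}+\sqrt{\alpha_a\log(t-1)/n}$ and $|X_{a,n}|\le2\sqrt{\log(t-1)/n}+\xi_a(t)$. Since $\alpha_a\ge4$ and $1/n\le2/(n+1)$, this gives (5). If $n=0$, then $e_a(t)\in[0,1]$, and (5) holds because $L\ge1$.

Cover $\{1,\dots,t\}$ by at most $1+4\log t$ intervals $[(4/3)^j,(4/3)^{j+1})$, and apply the first bound in (4) to each. For $x\ge0$ this yields
$$\mathbb P(\xi_a(t+1)>x)\le2(1+4\log t)\,e^{-\frac38(2\sqrt{\log t}+x)^2}\le2(1+4\log t)\,t^{-3/2}e^{-3x^2/8}.$$
Hence
$$\sum_t\Big[(1+\sqrt{\log t})\,\mathbb P(\xi_a(t)>0)+\mathbb E\xi_a(t)\Big]\le C.$$
The price lies between two bids, so every agent's regret in round $t$ is at most $4+2\sqrt{\alpha_{\max}\log t}+\sum_a\xi_a(t)$. A union bound over agents finishes the proof. ∎

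By (5), if an agent's $k$-th trade occurs in a good round, then $0\le e_a\le\sqrt{L/k}$. We use three consequences, for $d>0$ and good rounds in which $a$ trades.

- **(F1)** At most $L/d^2$ of these rounds have $e_a\ge d$.
- **(F2)** Over any $n$ of them, $\sum e_a\le2\sqrt{Ln}$.
- **(F3)** Over all of them, $\sum(e_a-d)_+\le L/d$.

The last follows from
$$\sum_{k\ge1}\big(\sqrt{c/k}-d\big)_+\le\int_0^{c/d^2}\big(\sqrt{c/x}-d\big)\,dx=c/d.\tag{6}$$

### A.2 Social welfare regret: proof of Theorem 1

Let $r_t=G_v(A^*)-G_v(A_t)$. The set $A_t$ maximizes $G_{q(t)}(A)=G_v(A)+\sum_{a\in A}e_a(t)$. Together with (1) at $\bar p$, this gives
$$\sum_{a\in A_t\setminus A^*}d_a\le r_t\le\sum_{a\in A_t\setminus A^*}e_a(t)-\sum_{a\in A^*\setminus A_t}e_a(t).\tag{7}$$
Write $r_t=2r_t-r_t$. Using both sides of (7) and then (5),
$$r_t\le\sum_{a\in A_t\setminus A^*}\Big(2\sqrt{L/(n_a(t)+1)}-d_a\Big)+2\sum_a\xi_a(t).$$
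The count $n_a$ increases whenever $a\in A_t$. So (6) and Lemma 7 give $R_{SW}(T)\le4LH_1+Cm$. ∎

**Lemma 8.** At most $LH_2$ good rounds have $A_t\ne A^*$.

*Proof.* In such a round $r_t>0$ and all $e_a(t)\ge0$. By (7), the set $A_t\setminus A^*$ is nonempty and contains an agent with $e_a(t)\ge d_a$. Apply (F1). ∎

### A.3 Individual regret: proof of Theorem 2

**Lemma 9.** For $x>0$, we have $\sum_{n\ge1}\mathbb E(|X_{a,n}|-x)_+\le4/x$. Consequently, if $I\subseteq\{1,\dots,T\}$ is an arbitrary random set and $F=T-|I|$, then
$$\Big|\mathbb E\sum_{n\in I}X_{a,n}\Big|\le4\sqrt{\mathbb EF}.$$

*Proof.* The first sum is at most $\int_x^\infty\sum_n2e^{-nz^2/2}\,dz\le\int_x^\infty4z^{-2}\,dz=4/x$. Since $\mathbb E\sum_{n\le T}X_{a,n}=0$, the second quantity is at most
$$\mathbb E\sum_{n\le T,\ n\notin I}|X_{a,n}|\le x\,\mathbb EF+4/x.$$
Optimize over $x$. ∎

The reflection $v\mapsto1-v$ exchanges buyers and sellers, so it suffices to treat buyers. Lemma 7 accounts for the bad rounds. In a good round, buyers bid at least their valuations and sellers at most theirs. Hence at least $K$ pairs trade, and the $K$-th lowest seller bid is at most $S_K$.

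**Non-participating buyer $i$.** In a good round in which $i$ trades, $\rho_i(t)=p_t-B_i\le e_i(t)$. There are two possibilities.

- Some participating buyer is left out. Then $q_i(t)\ge B_K$, so $e_i(t)\ge d_i$.
- More than $K$ buyers trade. Then some non-participating seller $j$ trades, and $e_i(t)+e_j(t)\ge S_j-B_i\ge d_i$.

In both cases, one of $M-K+1$ fixed agents trades with optimism at least $d_i/2$. By (F1) there are at most $4(M-K+1)L/d_i^2$ such rounds. Now (F2) gives the claim.

**Participating buyer $i$.** Let $b$ and $s$ be the marginal buyer and seller under $v$. We split the good rounds into three types.

*Type I: some non-participating buyer $i'$ trades.* If $i$ trades, then $p_t\le q_{i'}(t)$. If she does not, then $B_i\le q_i(t)\le q_{i'}(t)$. In both cases,
$$\rho_i(t)\le q_{i'}(t)-p^*=e_{i'}(t)-d_{i'}+\bar p-p^*\le(e_{i'}(t)-d_{i'})_++\gamma+\eta.$$
By (F3), Lemma 8 and $\gamma H_2\le H_1$, these rounds contribute at most $2LH_1+\eta LH_2$.

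*Type II: the other good rounds with $A_t\ne A^*$, together with the first good round with $A_t=A^*$.* Here the trading buyers are exactly the $K$ participating buyers. Thus $p_t\le(q_b(t)+S_K)/2$, and $\rho_i(t)\le e_b(t)/2$. By Lemma 8, (F2) and $\sqrt{H_2}\le H_1$, the contribution is at most $\sqrt{L(LH_2+1)}\le L(H_1+1)$.

*Type III: the remaining good rounds $t_1<\dots<t_J$.* In each of them $A_t=A^*$. Let $F=T-J$, so that
$$\mathbb EF\le LH_2+1+Cm.\tag{8}$$
For each participant $a$, the counts $n_a(t_k)$ are distinct and satisfy $k\le n_a(t_k)\le t_k\le k+F$. Write $Z_{a,k}=X_{a,n_a(t_k)}$.

In round $t=t_k$ we have $2\rho_i(t)\le(q_b(t)-B_K)+\max_j(q_j(t)-S_K)$, where $j$ ranges over the participating sellers. Substituting (2) gives
$$2\rho_i(t_k)\le\underbrace{\sqrt{\log T}\Big(\sqrt{\tfrac{\alpha_{\max}}k}-\sqrt{\tfrac{\alpha_{\min}}{k+F}}\Big)}_{\text{bonuses}}+\underbrace{Z_{b,k}-Z_{s,k}}_{\text{noise}}+\underbrace{\max_j\big(Z_{s,k}-Z_{j,k}-(S_K-S_j)\big)}_{\text{overtaking}}.$$
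We replaced $\log(t_k-1)$ by $\log T$, which is allowed because the first bracket is nonnegative. We now sum each term over $k\le J$.

*Bonuses.* We have
$$\sum_{k\ge1}\big(k^{-1/2}-(k+F)^{-1/2}\big)=\sum_{k\le F}k^{-1/2}\le2\sqrt F.$$
So the bonuses sum to at most $2(\sqrt{\alpha_{\max}}-\sqrt{\alpha_{\min}})\sqrt{T\log T}+\sqrt{LF}$.

*Noise.* Apply Lemma 9 with $I=\{n_a(t_k):k\le J\}$, for $a=b$ and $a=s$. The expected sum is at most $8\sqrt{\mathbb EF}$.

*Overtaking.* Put $\delta_j=S_K-S_j$. The term is at most
$$\sum_{j<K}\Big[(|Z_{s,k}|-\delta_j/2)_++(|Z_{j,k}|-\delta_j/2)_+\Big].$$
The counts are distinct, so Lemma 9 bounds its expected sum by $16\Gamma_s$. The term is also at most $2\max_j\sup_{n\ge k}|X_{j,n}|$. By (4) and a union bound, this has expectation at most $C\sqrt{\log(2K)/k}$. So the expected sum is also at most $C\sqrt{T\log(2K)}$.

Finally, Jensen's inequality and (8) give $\mathbb E\sqrt{LF}+8\sqrt{\mathbb EF}\le C(LH_1+L+m)$. Adding the three types proves the theorem. ∎

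### A.4 Proof of Theorem 3

Implied constants in this proof may depend on the market, and $T$ is large. Steps 1–3 last $O(\lambda^{1.1})$ rounds. Their prices lie in $[0,1]$, except in the transfer, whose amounts are $O(\lambda^{1.1})$. So these steps give each agent regret $O(\lambda^{1.1})$ on every sample path.

**Step 4 costs $O(1)$.** For fixed $\theta>0$, a mean of $n_1$ samples errs by more than $\theta$ with probability at most $2e^{-\theta^2\lambda^{1.1}/2}=o(1/T)$. So, with probability $1-o(1/T)$, such means order all distinct valuations correctly. In particular, the fallback then selects an optimal set.

If the test passes, then $\hat A=\tilde A$. If $\tilde A$ is not optimal for $v$, some tested pair has $v_a<v_{a'}$. Given the pilot, that pair passes with probability at most $e^{-\lambda}=1/T$.

Thus $\hat A$ is optimal with probability $1-O(1/T)$. This proves the $O(\log^{1.1}T)$ bound on every market.

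Now assume $\gamma>0$. Every member of $\hat A$ was estimated from $n_1$ samples. So, with probability $1-O(1/T)$, we have $\hat A=A^*$, $v_b=B_K$ and $v_s=S_K$.

Given the history before Step 4, the expected price in each of its rounds after the first is $(v_b+v_s)/2+o(1/T)$. Indeed, the sample counts in this step are deterministic, and clipping changes an expectation by $O(e^{-(\lambda-1)^2/2})$. Hence Step 4 contributes $O(1)$ to each $R_a(T)$.

**The cost of Step 2.** Let $\mathcal E$ be the event $\|\tilde v-v\|_\infty\le\lambda^{-0.2}$. It fails with probability at most $2me^{-\lambda^{0.1}/2}$. On $\mathcal E$ we have $\tilde v\in(0,1)^m$, $\tilde A=A^*$ and $\gamma(\tilde v)\ge\gamma/2$.

On $\mathcal E$, a minimizer of (3) for $v$ becomes feasible for $\tilde v$ after scaling by $1+O(\lambda^{-0.2})$. Also $|\Phi_{\tilde v}(x)-\Phi_v(x)|\le2\lambda^{-0.2}\|x\|_1$ for all $x\ge0$. Therefore $\Phi_{\tilde v}(\tilde x)\le c^*+o(1)$. In particular $\tilde x$ is bounded, so Step 2 is entered.

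Evaluate the schedule under $\tilde v$. Suppose the buyers outside $\tilde A$ have at least as large a total quota as the sellers outside $\tilde A$. The social regret of the schedule is then
$$\sum_jk_j\tilde v_j+\Big(\sum_ik_i-\sum_jk_j\Big)\tilde B_K-\sum_ik_i\tilde v_i=\Phi_{\tilde v}(k),$$
where $i$ and $j$ range over those buyers and sellers. The other case is symmetric. Hence, on $\mathcal E$,
$$\sum_a\tilde\rho_a=\Phi_{\tilde v}(k)\le(1+\epsilon)\lambda\,\Phi_{\tilde v}(\tilde x)+m\le(c^*+o(1))\lambda.$$

In each round of the schedule, an agent's regrets under $v$ and $\tilde v$ differ by $O(\lambda^{-0.2})$. Her true regret over the schedule is therefore $\tilde\rho_a+O(\lambda^{0.9})$. After the transfer it is $\frac1m\sum_{a'}\tilde\rho_{a'}+O(\lambda^{0.9})$, which is at most $(c^*/m+o(1))\lambda$. The pilot and the broadcasts add $O(\lambda^{0.5})$.

**Step 3 is rare.** Condition on a pilot in $\mathcal E$, and fix a tested pair. Let $g=v_a-v_{a'}\ge2\gamma$ and $V=1/k_a+1/k_{a'}$. Feasibility of $\tilde x$ gives
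$$2\lambda V\le\frac{(\tilde v_a-\tilde v_{a'})^2}{1+\epsilon}+4\lambda^{-0.1}\le g^2(1-\epsilon/3)^2,$$
because $\lambda^{-0.1}=o(\epsilon)$.

The variable $\hat v_a-\hat v_{a'}-g$ is sub-Gaussian with variance proxy $V\le g^2/(2\lambda)$. So the pair fails the test with probability at most
$$\exp\Big(-\frac{(g\epsilon/3)^2}{2V}\Big)\le e^{-\epsilon^2\lambda/9}=e^{-\lambda^{0.9}/9}.$$
The sample paths on which $\mathcal E$ or the test fails thus contribute $o(1)$ to the expected regret of Steps 1–3. This proves the bound on $R_a$, and summing over agents gives the bound on $R_{SW}$.

**The size of $c^*$.** Each non-participant $a$ appears in a constraint of (3) together with an agent of valuation $\ell$ or $u$, at distance $d_a+\gamma\le2d_a$. So $x_a\ge1/(2d_a^2)$, and $c^*\ge H_1/2$.

Conversely, $x_a=2/d_a^2$ is feasible, because each constrained pair has $v_a-v_{a'}=d_a+d_{a'}$. Put $z=\sum_{a\notin A^*}\sigma_ax_a$, and assume $z\ge0$ by symmetry. Then $\Phi_v(x)=2H_1+(B_K-\bar p)z$ and $\gamma z\le2H_1$.

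If $u=B_K$, this value is $2H_1+\gamma z$. Otherwise $u=S_{K+1}$, and adding $z$ to the coordinate of seller $K+1$ gives a feasible vector of value $2H_1+\gamma z$. In both cases $c^*\le4H_1$. ∎

### A.5 Proof of Theorem 4

**Lemma 10.** The function $\Pi$ is $1$-Lipschitz in $\|\cdot\|_\infty$ and equals $p^*$ on $\mathcal W$.

*Proof.* By the triangle inequality, it suffices to show that $p^*$ is $1$-Lipschitz on $\mathcal W$. Take $w,w'\in\mathcal W$, with sorted entries $B_k,S_k$ and $B'_k,S'_k$. Order statistics are $1$-Lipschitz, which settles the case $K(w)=K(w')$.

Suppose $k=K(w)>K(w')$. Then $S_k\le p^*(w)\le B_k$. Since $w'$ is competitive, $B'_k\le p^*(w')\le S'_k$. Subtracting gives
$$S_k-S'_k\le p^*(w)-p^*(w')\le B_k-B'_k.\qquad∎$$

**Estimation errors.** A completed phase has $2^r\le T/m$, and $\epsilon_r$ decreases over these phases. The function $n\log(eT/n)$ increases on $(0,T]$. Summing from the last completed phase downward,
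$$Q:=\sum_rm2^r\epsilon_r\le\sqrt{2mT}\sum_{k\ge0}\sqrt{2^{-k}\log(e2^km)}\le C\sqrt{mT\log m}.$$

Call phase $r$ *accurate* if all of its broadcast means have error at most $\epsilon_r$. Let $\zeta$ be the largest absolute error that exceeds the $\epsilon_r$ of its own phase, or $0$ if there is none. The error $X$ of a mean of $2^r$ samples satisfies
$$\mathbb E\big[|X|\,\mathbf 1\{|X|>\epsilon_r\}\big]\le2\Big(\epsilon_r+\frac1{2^r\epsilon_r}\Big)e^{-2^r\epsilon_r^2/2}\le\frac{4\cdot2^r\epsilon_r}{eT}.$$
Summing over agents and phases gives $T\,\mathbb E\zeta\le2Q$.

**A comparison market.** Say that an agent *retires* in phase $r$ if she becomes inactive then and phases $1,\dots,r$ are all accurate. Her frozen entry then satisfies $\sigma_ay_a\le\sigma_av_a$.

Let $y^r$ be the shared vector after phase $r$. Let $w^r$ be $v$ with the entries of agents who retired before phase $r$ replaced by their frozen entries. Then
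$$\|y^r-w^r\|_\infty\le\omega_r:=2\max(\epsilon_r,\zeta).\tag{9}$$
This is immediate for those retired agents and for agents active in phase $r$. Any other agent became inactive in a phase $r'$ at or after an inaccurate phase. Then $\epsilon_{r'}\le\zeta$, so her entry errs by at most $2\zeta$. If phases $1,\dots,r$ are all accurate, the bound in (9) improves to $2\epsilon_r$.

We claim that no participant retires. Suppose none has retired before phase $r$, and that phases $1,\dots,r$ are accurate. The vector $w^r$ only makes non-participants less attractive, so $A^*$ maximizes $G_{w^r}$. Thus $g_a(w^r)=0$ for all $a\in A^*$.

Let $y_{(k)}$ be the $k$-th largest entry of $y$. By Section 2.2, $g_a(y)=(y_{(M)}-y_a)_+$ for a buyer and $g_a(y)=(y_a-y_{(M+1)})_+$ for a seller. So $g_a$ is $2$-Lipschitz, and $g_a(y^r)\le4\epsilon_r$ for $a\in A^*$. The claim follows by induction.

**Regret in phase $r+1$.** Drop the index $r$ from $y$, $w$ and $\omega$. Any set $A$ executed in a block is within $4\epsilon_r\le2\omega$ of maximizing $G_y$. Swapping an owner with a non-owner and using (9) gives
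$$w_{a'}-w_a\le4\omega\quad\text{for all }a\in\mathrm{own}(A),\ a'\notin\mathrm{own}(A).\tag{10}$$

*Case $K\ge1$.* Shift each non-participant's entry of $w$ by $-\sigma_a\eta$. The result lies in $\mathcal W$ and has price $p^*$. By Lemma 10, $|\Pi(y)-p^*|\le\omega+\eta$.

Let $c$ be the point of $[\ell,u]$ nearest to $p^*$. Agents in $\mathrm{own}(A^*)$ have $w_a\ge v_a\ge c$, and the others have $w_a\le v_a\le c$. The set $A\triangle A^*$ is the union of $\mathrm{own}(A)\setminus\mathrm{own}(A^*)$ and $\mathrm{own}(A^*)\setminus\mathrm{own}(A)$, which have equal size. Applying (10) to one agent from each shows that $|v_a-c|\le4\omega$ for all $a\in A\triangle A^*$. Therefore
$$\rho_a(t)\le\mathbf 1\{a\in A\triangle A^*\}\,|v_a-p^*|+|\Pi(y)-p^*|\le5\omega+2\eta.$$

*Case $K=0$.* If $A$ is empty, there is no regret. Otherwise let $c$ be the lowest seller entry of $w$. All buyer entries of $w$ are below $c$, so (10) gives $|w_a-c|\le4\omega$ for all $a\in A$.

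Raising the highest buyer entry of $w$ to $c$ changes it by at most $4\omega$, and produces a vector in $\mathcal W$ with price $c$. Hence $|\Pi(y)-c|\le5\omega$. Each trader then has $\rho_a(t)\le\sigma_a(\Pi(y)-w_a)\le9\omega$.

**Summation.** In both cases, each block round of phase $r+1$ costs at most $18(\epsilon_r+\zeta)+2\eta$. There are at most $2m2^r$ such rounds in that phase, and at most $T$ overall. Their expected total is at most
$$36Q+18T\,\mathbb E\zeta+2\eta T\le72Q+2\eta T.$$
Phase 1 and the broadcasts take at most $\min\{T,\ 2m+2m\log_2(1+T/m)\}\le C\sqrt{mT}$ rounds, each with regret at most $2$. ∎

## B Proofs of the Lower Bounds

Let $n_a$ be the total number of trades of agent $a$. We use the Bretagnolle–Huber inequality together with the chain rule for divergence [19, Theorem 14.2 and Lemma 15.1]. For Gaussian markets $v,v'$ and any event $E$ determined by the history,
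$$\mathbb P_v(E)+\mathbb P_{v'}(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_a\mathbb E_v[n_a]\,(v_a-v'_a)^2\Big).\tag{11}$$

### B.1 Proof of Theorem 5

**(a)** This is the usual two-point argument, which [1] applied to a relaxed market. Let $\theta=1/(8\sqrt T)$, $S_1=1/2$ and $B_1=1/2\pm\theta$. Give the other buyers valuation $1/4$ and the other sellers valuation $3/4$. Both markets are competitive.

With the plus sign, each round without trade loses $\theta$ in welfare. With the minus sign, each round with trade loses at least $\theta$. Apply (11) to the event that more than half of the rounds have no trade. The two social regrets then sum to at least $(\theta T/4)e^{-1/32}$. So one of them is at least $\sqrt T/70$, and some agent bears at least a $1/m$ share of it.

**(b)** For $|\theta|\le h=0.05$, consider the market with
$$B_1=0.9,\qquad S_1=0.1,\qquad S_2=\tfrac12-\eta_0,\qquad B_2=S_2+\theta.$$
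Any other buyers have valuation $0.05$, and any other sellers have valuation $0.95$.

- For $\theta<0$, we have $K=1$, $p^*=1/2$ and $\eta=\eta_0$.
- For $\theta>0$, we have $K=2$, $p^*=S_2+\theta/2$ and $\eta=0$.

Let $U_a(\theta)$ be the expected total utility of agent $a$. We first show that it is continuous at $0$. The likelihood ratio of buyer 2's first $T$ samples, relative to $\theta=0$, is $\Lambda_\theta=e^{\theta W-T\theta^2/2}$, where $W$ is their sum minus $TS_2$. It satisfies $\Lambda_\theta\le e^{Th^2/2}(\Lambda_h+\Lambda_{-h})$. Trade counts are bounded and payments are integrable at $\theta=\pm h$, so dominated convergence applies.

Suppose all individual regrets are at most $R$ whenever $0<|\theta|\le h$.

- Letting $\theta\downarrow0$ gives $U_a(0)\ge(0.4+\eta_0)T-R$ for buyer 1.
- Letting $\theta\uparrow0$ gives $U_a(0)\ge0.4T-R$ for seller 1.
- Either limit gives $U_a(0)\ge-R$ for every other agent.

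Utilities sum to the gain from trade, which is at most $0.8T$ at $\theta=0$. Hence $mR\ge\eta_0T$. ∎

### B.2 Proof of Theorem 6

Sum (1) over rounds, take expectations and maximize over $p$. This gives
$$R_{SW}(T)\ge\Phi_v\big((\mathbb E_vn_a)_{a\notin A^*}\big).$$
Take a sequence of horizons along which $R_{SW}(T)/\log T$ tends to its liminf, which we may assume is finite. Since $\Phi_v(x)\ge\gamma\|x\|_1$, we can pass to a subsequence on which $\mathbb E_vn_a/\log T\to x_a$ for all $a\notin A^*$. The function $\Phi_v$ is continuous and positively homogeneous, so it suffices to show that $x$ is feasible for (3).

Let $v'$ be a market that agrees with $v$ on $A^*$ and in which $A^*$ is not optimal. Under $v$, each round with $A_t\ne A^*$ costs at least a positive constant. Under $v'$, so does each round with $A_t=A^*$. Apply (11) to the event that $A_t=A^*$ in at most $T/2$ rounds. Both social regrets are $o(T^\beta)$ for every $\beta>0$, so
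$$\sum_{a\notin A^*}x_a(v_a-v'_a)^2\ge2.$$

Fix $a\in\mathrm{own}(A^*)$ and $a'\notin\mathrm{own}(A^*)$. Reversing the order of their valuations makes $A^*$ suboptimal. There are three cases.

- **Both are participants.** The constraint in (3) holds trivially.
- **Exactly one is a non-participant.** Move her valuation just past the other's. In the limit, her coordinate of $x$ is at least $2/(v_a-v_{a'})^2$, which is the constraint.
- **Both are non-participants.** Move both valuations just past a point $z\in[v_{a'},v_a]$. In the limit,
$$x_a(v_a-z)^2+x_{a'}(z-v_{a'})^2\ge2.$$
Taking $z$ at the endpoints shows that $x_a,x_{a'}>0$. Minimizing over $z$ gives $(v_a-v_{a'})^2/(1/x_a+1/x_{a'})\ge2$, which is the constraint.

Thus $x$ is feasible, and the liminf is at least $c^*$. The bound on individual regret follows from $\sum_aR_a(T)=R_{SW}(T)$. ∎
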